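# The Cost of Order-Independent Causal Structure Learning with Streaming Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal discovery algorithm for streaming features can save conditional independence (CI) tests by never restoring a deleted edge. Since tests may err, one would also like its skeleton not to depend on the order in which the features arrive. We study the joint cost of these two demands for algorithms that are correct under perfect CI information. Every maximal ancestral graph has an explicit set of *critical tests*. An algorithm that meets both demands must perform all of them, in every arrival order, even when no test errs. Conversely, one such algorithm uses $O(n^6(c+1))$ tests on every stream of $n$ features whose stages are all faithful to directed acyclic graphs, where $c$ is the largest number of critical tests of a stage. On a graph of degree three the lower bound is $2^{n/2-2}$, although in causal order either demand alone has polynomial cost. On another family it is $n^{(1-o(1))\log_2 n}$, although either demand alone costs $O(n^5)$ tests in every order. Direct access to the data does not remove the conflict. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm meets both demands while being accurate on an explicit family of faithful Gaussian distributions.

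**Keywords:** causal discovery, streaming features, order independence, conditional independence tests, lower bounds, instance optimality

## 1 Introduction

Constraint-based methods infer a causal graph from CI tests, and the number of tests largely determines their cost. In the streaming features (SF) setting, the variables arrive in batches and a graph is required after each batch. It then becomes attractive to reuse earlier conclusions.

De Miguel et al. (2026) do so in FCI-SF, an incremental version of the fast causal inference (FCI) algorithm. Their *independence preservation property* says that features that are nonadjacent in the true graph stay nonadjacent when more features are observed. FCI-SF therefore treats every deletion as final. Its authors also value order independence, and adopt the adjacency phase of Colombo and Maathuis (2014) so that this phase does not depend on how a batch is enumerated.

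The natural next step is to make the skeleton independent of the arrival order altogether. Two laboratories that end up with the same dataset would then report the same adjacencies, whichever variables they measured first. We show that this improvement can turn a polynomial cost into an exponential one, and we identify the tests responsible. Our contributions are the following.

- We define the critical tests of a graph. Every algorithm that is correct under perfect CI information, never restores an edge, and is order independent must perform each of them (Theorem 3).
- We give an algorithm with these three properties whose number of tests is optimal up to a polynomial factor on each individual stream whose stages are faithful to directed acyclic graphs (Theorem 4). Its correctness also covers latent confounding.
- We show that combining the properties can cost exponentially more than dropping one of the last two when the features arrive in causal order, and superpolynomially more in every order (Theorem 5).
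- We prove NP-hardness, under randomized reductions, of a version of the task in which the algorithm may process Gaussian samples in any way (Theorem 6).

Section 2 discusses earlier work, Section 3 fixes the model, and Section 4 gives baseline algorithms. Section 5 presents the two main bounds and Section 6 the separations. Section 7 concludes. The longer proofs are in Appendices A and B.

## 2 Related Work

### 2.1 The Number of CI Tests for a Fixed Feature Set

FCI (Spirtes et al. 2000) may use exponentially many tests, whereas FCI+ (Claassen et al. 2013) uses $O(n^{2(k+2)})$ on graphs of degree $k$. Pellet and Elisseeff (2008) search for separating sets inside Markov blankets. Mokhtarian et al. (2021) and Akbari et al. (2021) remove one variable at a time and prove nearly matching worst-case lower bounds. Zhang et al. (2024) prove a lower bound exponential in the size $s$ of the largest undirected clique of the essential graph. Franquesa Monés et al. (2026) show that $2^{\Omega(s)}$ tests are necessary on every instance and that $n^{O(s)}$ suffice.

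These lower bounds use correctness alone, so they cannot give the separations of Section 6. We borrow from them the device of deleting one edge to obtain a nearly indistinguishable graph. Here the edge is deleted from a latent projection that the stream may never visit. Our algorithm adapts the elimination scheme of Mokhtarian et al. (2021). It also uses the idea of certifying a set family through its border (Mannila and Toivonen 1997).

### 2.2 Order Independence and SF

Causal discovery with SF goes back to Yu et al. (2010). Colombo and Maathuis (2014) showed that, for a fixed feature set, small changes make the skeletons of PC and FCI order independent. We know of no earlier bound on the cost of order independence across a stream. Table 1 summarizes the situation in the terms of Definition 1.

**Table 1:** Correct algorithms on the degree-three graph of Theorem 5(c), presented in causal order.

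| Algorithm | Irrevocable | Stable | CI tests |
|---|---|---|---|
| FCI, rerun on the sorted features | No | Yes | polynomial |
| FCI-SF | Yes | No | polynomial |
| Exhaustive search | Yes | Yes | $2^{\Theta(n)}$ |
| Any algorithm with both properties | Yes | Yes | at least $2^{n/2-2}$ |

## 3 Formal Framework

### 3.1 Graphs

We use the standard notions of directed acyclic graph (DAG), maximal ancestral graph (MAG), m-separation, and partial ancestral graph (PAG). As in De Miguel et al. (2026), MAGs have directed and bidirected edges only. The set $An(A)$ of ancestors of $A$ includes $A$.

A *collider path* is a path whose interior vertices are all colliders; a single edge is one. The *augmented graph* of a set $A$ joins two vertices when a collider path inside $A$ connects them. We use four known facts. See Richardson and Spirtes (2002) for the first three, and Verma and Pearl (1990) and Spirtes et al. (2000) for the last.

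- **(F1)** For a MAG $\mathcal G$ and a vertex set $W$, the latent projection of $\mathcal G$ is a MAG on $W$ with exactly the m-separations of $\mathcal G$ inside $W$.
- **(F2)** $u\perp v\mid R$ holds if and only if $R$ separates $u$ from $v$ in the augmented graph of $An(\{u,v\}\cup R)$.
- **(F3)** If $x\perp s\mid R$ and $x\perp y\mid R\cup\{s\}$, then $x\perp y\mid R$.
- **(F4)** DAGs with the same skeleton and v-structures have the same separations. In a DAG, $Pa(y)$ separates $y$ from every nonadjacent nondescendant.

The *blanket* of $v$ in $W$ is $B_v=\{u\in W\setminus\{v\}: u\not\perp v\mid W\setminus\{u,v\}\}$. For a MAG on $W$, (F2) has three consequences.

- **(C1)** $u\in B_v$ if and only if a collider path joins $u$ and $v$.
- **(C2)** A separation $u\perp v\mid R$ survives adding to $R$ a further ancestor of $\{u,v\}\cup R$. It also survives replacing $R$ by $R\cap An(\{u,v\})$.
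- **(C3)** Nonadjacent $u,v$ are separated by a subset of $B_v$, namely the neighbors of $v$ in the augmented graph of $An(\{u,v\})$.

### 3.2 Tests and Streams

Let $V$ be a set of $n$ features. A *test* $(x,y\mid S)$ consists of an unordered pair $\{x,y\}$ and a set $S\subseteq V\setminus\{x,y\}$. Its *support* is $S\cup\{x,y\}$. A *table* $T$ labels each test as an independence or a dependence. It records the decisions of a CI test on a dataset, errors included. The table is *perfect on* $W$ if its independences with support in $W$ are exactly the m-separations of a MAG on $W$. By (F1), it is then perfect on all subsets of $W$.

A *schedule* is a sequence of disjoint nonempty batches $H_1,H_2,\dots$, with *stages* $O_i=H_1\cup\dots\cup H_i$. It is *causal* for a DAG if every stage contains all its ancestors. At stage $O_i$, an algorithm may ask tests with support in $O_i$ and then outputs a graph on $O_i$. It may remember everything, and we count only its tests.

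**Definition 1** A streaming algorithm is

1. *correct* if, whenever the table is perfect on the current stage, it outputs the skeleton of the corresponding MAG;
2. *irrevocable* if, on every table, features that are nonadjacent in one output are nonadjacent in all later outputs;
3. *stable* if, on every table, the skeleton output at a stage $O$ is the same for all schedules that reach $O$.

FCI-SF is irrevocable by construction and correct by Corollary 7 of De Miguel et al. (2026). On perfect tables, correctness implies the other two properties. They therefore restrict only how an algorithm reacts to imperfect tables.

## 4 The Baseline Algorithms

Exhaustive search deletes an edge whenever some set in the current stage separates its ends. It has all three properties, at exponential cost.

*Blanket search*, in the manner of Pellet and Elisseeff (2008), is often much cheaper. At each stage it computes all blankets and deletes the pairs with $u\notin B_v$. For each remaining pair it tries, as separating sets, all subsets of the smaller of the two blankets, breaking ties by feature name. Let $b$ be the largest size of a blanket searched in this way along the stream.

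**Proposition 1** *There is a correct and stable algorithm, and there is a correct and irrevocable algorithm, each using $O(n^3 2^b)$ tests in total.*

*Proof* Blanket search is correct by (C3) and uses $O(n^22^b)$ tests per stage. Run afresh at each stage, it is stable. If it also keeps all earlier deletions, it is irrevocable. It then remains correct, because an earlier separating set is still a separating set. □

## 5 The Main Results

### 5.1 Critical Tests

**Definition 2** Fix a table.

- A set $Z$ is *rooted at* $x\in Z$ if $Z=\{x\}$, or if
$$x\not\perp z\mid Z\setminus\{x,z\}\quad\text{for all } z\in Z\setminus\{x\}\tag{1}$$
and $Z\setminus\{s\}$ is rooted at $x$ for some $s\in Z\setminus\{x\}$. A set is *rooted* if it is rooted at one of its elements.
- A feature $y$ is *free in* $W$ if no independence has a support that lies in $W$ and contains $y$.

For the table of a MAG $\mathcal G$, a test $(x,y\mid S)$ is *critical* if $x$ and $y$ are adjacent in $\mathcal G$ and, for at least one way of naming them, $S\cup\{x\}$ is rooted at $x$ and $y$ is free in $S\cup\{x,y\}$. We write $c(\mathcal G)$ for the number of critical tests.

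An error in a critical test cannot be noticed from within its support.

**Proposition 2** *Let $(x,y\mid S)$ be critical for $\mathcal G$, with support $W$. Changing its answer to independence gives a table that is perfect on $W$.*

*Proof* Name $x,y$ as in Definition 2, and let $\mathcal M$ be the latent projection of $\mathcal G$ onto $S\cup\{x\}$. By (1) and (C1), each $s\in S$ is joined to $x$ by a collider path of $\mathcal M$. Form the ancestral graph $\mathcal M'$ by adding the vertex $y$ and the edges $s\to y$ for $s\in S$.

Since $y$ has no children, tests that do not involve $y$ have the same answers in $\mathcal M'$ as in $\mathcal G$. The tests involving $y$ are as follows, where $s,s'\in S$.

- $(s,y\mid R)$ is a dependence, because of the edge $s\to y$.
- $(s,s'\mid R)$ with $y\in R$ is a dependence, because of $s\to y\leftarrow s'$.
- $(x,s\mid R)$ with $y\in R$ is a dependence. The interior vertices of the collider path from $x$ to $s$ are ancestors of $y$.
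- $(x,y\mid R)$ with $R\subsetneq S$ is a dependence. A shortest collider path in $\mathcal M$ from $x$ to $S\setminus R$ has its interior in $R$. Extending it to $y$ gives an m-connecting path.
- $(x,y\mid S)$ is an independence, since every path from $x$ reaches $y$ through a noncollider in $S$.

Every nonadjacent pair of $\mathcal M'$ is thus separable, so $\mathcal M'$ is a MAG. As $y$ is free in $W$, the tables of $\mathcal M'$ and $\mathcal G$ differ on $W$ only at $(x,y\mid S)$. □

**Theorem 3** *Run a deterministic algorithm that is correct, irrevocable and stable under any schedule. If the table on a stage $O$ is that of a MAG $\mathcal G$, then the algorithm has asked every critical test of $\mathcal G$ by the end of that stage.*

*Suppose instead that the algorithm is randomized, and that each property fails with probability at most $\delta$ for each fixed table, stage, and schedule or pair of schedules. Then it asks each critical test with probability at least $1-4\delta$.*

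*Proof* The first claim is the case $\delta=0$ of the second. Let $T$ be the table and $\sigma$ the schedule. Let $T'$ differ from $T$ only at a critical test $(x,y\mid S)$ with support $W$.

Run the algorithm on $T'$ under a schedule that presents $W$ first and then the rest of $O$. By Proposition 2 and correctness, it deletes the edge $xy$ at stage $W$ with probability at least $1-\delta$. By irrevocability, the edge is absent at stage $O$ with probability at least $1-2\delta$. By stability, the run on $T'$ under $\sigma$ lacks the edge at stage $O$ with probability at least $1-3\delta$.

The run on $T$ under $\sigma$ has the edge with probability at least $1-\delta$. With the same random bits, the two runs under $\sigma$ coincide unless the test is asked. □

The proof needs irrevocability and stability only on tables with a single wrong answer. The cost, however, is paid on the table with none.

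### 5.2 A Matching Algorithm

We first fix a deletion rule that does not refer to the schedule. We then show how to evaluate it with few tests.

**Definition 3** An independence $(x,y\mid S)$ with support $W$ is a *witness* if at least one of the following holds.

- **(A)** For some naming of $x$ and $y$, the set $S\cup\{x\}$ is rooted at $x$, and no other independence has support $Z\cup\{y\}$ with $Z\subseteq S\cup\{x\}$ rooted.
- **(B)** The set $S\cup\{x\}$ is rooted at $x$, the set $S\cup\{y\}$ is rooted at $y$, and no other independence has a support that lies in $W$ and contains both $x$ and $y$.

Let $F(O)$ be the graph on $O$ in which $x,y$ are nonadjacent exactly when some witness $(x,y\mid S)$ has support in $O$.

Condition (B) makes the rule complete under latent confounding. Condition (A) gives DAGs witnesses that are cheap to verify.

The algorithm uses one subroutine. To *explore a set $A$ for a feature $y\notin A$*, go through the rooted sets $Z\subseteq A$ by increasing size. For each $Z$, ask all tests with support $Z\cup\{s\}$, for every $s\in(A\cup\{y\})\setminus Z$. This is one *step*, and it uses at most $n^3$ tests. Every rooted set with at least two elements extends a rooted set by one element. The answers therefore determine the rooted subsets of $A$ and their roots. They include all tests with support $Z\cup\{y\}$ for rooted $Z\subseteq A$.

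**Algorithm 1** Stable-SF, at stage $O$

**Require:** Access to the table on $O$

**Ensure:** A graph with skeleton $F(O)$

- **Phase 1 (propose a DAG $\mathcal G$).** Set $U=O$ and repeat the following round until $U$ is empty. Compute the blankets in $U$. For each $y\in U$, start exploring $B_y$ for $y$, and advance these explorations in turn, one step each. Drop an exploration if it finds an independence whose support contains its feature $y$. When one finishes without being dropped, give its feature $y$ the parent set $B_y$, remove $y$ from $U$, and end the round. If all are dropped, go to Phase 3.
- **Phase 2 (verify).** Ask the tests in the set $Q(\mathcal G)$ of Proposition 12. If all answers agree with $\mathcal G$, take its skeleton and go to Phase 4.
- **Phase 3 (fall back).** Ask all tests on $O$ and compute $F(O)$ directly.
- **Phase 4 (orient).** Take one witness per nonadjacent pair as its separating set. Orient the v-structures and apply the rules of Zhang (2008), without changing the skeleton.

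**Theorem 4** *Stable-SF is correct, irrevocable and stable. It outputs the maximally informative PAG whenever the table is perfect on the current stage.*

*Suppose that the table on every stage $O_i$ is that of a DAG $\mathcal G_i$, and let $c=\max_i c(\mathcal G_i)$. Then Stable-SF uses $O(n^6(c+1))$ tests in total. Every deterministic algorithm with the three properties uses at least $c$ tests on the same stream.*

The proof is in Appendix A. The hypothesis covers every DAG under every causal schedule, including a single batch. There is no sparsity assumption, and the competing algorithm may be tailored to the stream.

### 5.3 Example

Take the DAG with edges $p\to x$, $p\to y$, $p\to z$ and $x\to y$. The critical tests for the edge $xy$ have the conditioning sets $\emptyset$, $\{p\}$ and $\{z\}$. The set $\{p,z\}$ does not qualify, because $p$ separates $z$ from both $x$ and $y$.

If $p$ arrives first, the test $(x,y\mid z)$ is of no use for finding the graph, and blanket search never asks it. Suppose, however, that it wrongly reports independence and that $x,y,z$ arrive first. These three features then look exactly like the chain $x\to z\to y$, so the edge $xy$ is deleted for good. To agree with that run, the algorithm must ask the test when $p$ arrives first as well.

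## 6 Separations

### 6.1 Graph Families

Below, "the baselines" are the two algorithms of Proposition 1, and all tables are perfect.

**Theorem 5**

*(a) If the skeleton of a DAG $\mathcal G$ is a forest, then $c(\mathcal G)$ is its number of edges.*

*(b) Let $p$ be a parent of all other vertices, and add one edge $x\to y$ between two of them. Then $c(\mathcal G)\ge 2^{n-3}$. The baselines use $O(n^3)$ tests under every causal schedule.*

*(c) Let $\mathcal G$ have the $n=2m$ vertices $x_t,y_t$, where $m\ge2$, and the edges $x_t\to x_{t+1}$, $y_t\to y_{t+1}$ and $x_t\to y_t$. Then $c(\mathcal G)\ge2^{n/2-2}$. Under every causal schedule, the baselines use $O(n^3)$ tests, and FCI-SF and rerun FCI use $O(n^5)$.*

*(d) Let vertex 2 have parent 1, and let each vertex $t\ge3$ independently choose two distinct parents uniformly from $\{1,\dots,t-1\}$. With probability tending to one, $c(\mathcal G)\ge2^{2n/5}$ and the baselines use $n^{O(1)}$ tests under every causal schedule.*

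*(e) Let $\mathcal G$ consist of an edge $x\to y$ and $k$ internally disjoint directed paths from $x$ to $y$, each with $\ell\ge1$ interior vertices. Then $c(\mathcal G)\ge\ell^k$. The baselines use $O(4^kn^3)$ tests under every schedule. For $\ell=2^k$, these bounds are $n^{(1-o(1))\log_2n}$ and $O(n^5)$.*

*Proof* (a) The test $(x,y\mid\emptyset)$ is critical for each edge. A critical test with $S\ne\emptyset$ would give some $s\in S$ with $x\not\perp s$ and with $y$ free in $\{x,y,s\}$. Then $s$ lies in the same tree as $x$ and $y$. If its path to $y$ passes through $x$, then $s\perp y$ or $s\perp y\mid x$. Otherwise $s\perp x$ or $s\perp x\mid y$. Each case is a contradiction.

For (b)–(d), suppose that any two vertices of a set $W$ are joined by a colliderless path with interior outside $W$. Then no independence has support in $W$. If $W$ contains both ends of an edge, that edge has at least $2^{|W|-2}$ critical tests. Note also that, under a causal schedule, the graph of each stage is an induced subgraph of $\mathcal G$.

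(b) Take $W=V\setminus\{p\}$. Every blanket other than $B_p$ has size at most two.

(c) Take $W=\{y_1,\dots,y_m\}$. Blankets have size at most six. The degree is at most three and parent sets have size at most two. Hence the adjacency phase of FCI or FCI-SF finds the skeleton with $O(n^4)$ tests per stage. There are no triangles, and no path has two consecutive colliders. So every Possible-D-SEP set has at most nine elements.

(d) Order the two choices of each vertex at random. The first choices form a tree directed away from vertex 1. Let $W$ be its set of childless vertices. Vertex $t$ belongs to $W$ with probability $(t-1)/(n-1)$, so $\mathbb E|W|=n/2$. Changing one choice changes $|W|$ by at most one. By the bounded differences inequality, $|W|\ge 2n/5+2$ with probability tending to one.

Condition on such a tree. Each of the last $\lceil n/5\rceil$ vertices of $W$ independently has its second parent in $W$ with probability at least $1/5$. So $W$ contains an edge with probability tending to one. Each out-degree is a sum of independent indicators with total mean $O(\log n)$. Chernoff's bound and a union bound give $b=O(\log n)$ with probability tending to one.

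(e) Let $S$ contain one interior vertex of each path. Every $s\in S$ is joined to $x$ and to $y$ by directed paths with interiors outside $S\cup\{x,y\}$. The paths into $y$, together with $x\to y$, meet only at $y$. Thus $S\cup\{x\}$ is rooted at $x$, and $y$ is free in $S\cup\{x,y\}$. This gives $\ell^k$ critical tests.

At any stage, let $C$ consist of the observed members of $\{x,y\}$ and the first and last observed interior vertex of each path. By (F2), $u\in B_v$ requires a path from $u$ to $v$ in the augmented graph of $\mathcal G$ whose interior is unobserved. Then $u$ and $v$ either both lie in $C$ or are consecutive observed vertices of one path. Hence $b\le2k+2$. □

By (a) and (b), adding one edge to a tree can raise the optimal cost in causal order from polynomial to exponential. By (c), FCI-SF is not stable across schedules. Moreover, no correct modification that keeps its deletions final can be both stable and polynomial on that graph.

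### 6.2 Sampled Gaussian Data

So far the algorithm has seen only binary answers, and the wrong answer was placed adversarially. We now give it samples from a faithful distribution.

Let $n\ge4$ and $\theta=n^{-3}$. Take a graph $H$ on $z_1,\dots,z_{n-2}$ and an integer $1\le k\le n-2$. Define a covariance matrix $\Sigma(H,k)$ on $x,y,z_1,\dots,z_{n-2}$ with unit diagonal and
$$\Sigma_{xy}=k\theta^2,\qquad \Sigma_{xz_i}=\Sigma_{yz_i}=-\theta,\qquad \Sigma_{z_iz_j}=\begin{cases}-\theta&\text{if } z_iz_j\text{ is an edge of }H,\\0&\text{otherwise.}\end{cases}$$

Call $S\cup\{x,y\}$ a *solution* if $S$ consists of $k$ pairwise nonadjacent vertices of $H$. Let $\mathcal K_n$ consist of the marginals of the distributions $\mathcal N(0,\Sigma(H,k))$ on sets that do not properly contain a solution. Appendix B shows that each is faithful to a MAG.

The algorithm is told $n$. It receives the columns of an i.i.d. sample of polynomial size, rounded to polynomially many bits.

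**Theorem 6** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time streaming algorithm satisfies all of the following.*

1. *Under each schedule, if the distribution of the current stage is in $\mathcal K_n$, it outputs the true skeleton with probability at least $0.9$.*
2. *It never restores a deleted edge.*
3. *For each faithful Gaussian distribution and any two schedules, its final skeletons on the same sample agree with probability at least $0.9$.*

*Conditions 1 and 2 can be met together in polynomial time, and so can conditions 1 and 3.*

The proof is in Appendix B.

## 7 Conclusion

Keeping deletions final and ignoring the arrival order can each be cheap. Together they oblige a correct algorithm to check every critical test, because an error in any of them would have forced a deletion in some other order. When all stages are faithful to DAGs, these tests account for the optimal cost up to a polynomial factor.

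Two limitations remain. The lower bound holds for all MAGs, but we have not matched it when some stage has no faithful DAG. Also, Stable-SF may fall back on exhaustive search on such stages or on imperfect tables. It shows that the bound is tight, and is not meant as a practical method for noisy data.

## Appendix A Correctness and Cost of Stable-SF

We begin with four lemmas on perfect tables. Two of them use the following observation. If two vertices are joined by collider paths to the same childless vertex, then they are joined to each other by a collider path. Indeed, every edge at a childless vertex points into it. The concatenated walk therefore has only colliders in its interior, and cutting out repetitions preserves this.

**Lemma 7** *If the table is perfect on $Z$ and (1) holds, then $Z$ is rooted at $x$.*

*Proof* Use induction on $|Z|$, and assume $|Z|\ge2$. By (C1), every other vertex of the MAG on $Z$ has a collider path to $x$. Choose $s$ whose shortest such path is longest. For $z\notin\{x,s\}$, a shortest collider path from $x$ to $z$ avoids $s$. It is therefore m-connecting given $Z\setminus\{x,z,s\}$. So (1) holds for $Z\setminus\{s\}$. □

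**Lemma 8** *Let the table be perfect on $W=S\cup\{x,y\}$, and let $S$ be an inclusion-minimal set separating $x$ and $y$. Then $(x,y\mid S)$ satisfies (B).*

*Proof* If $x\perp s\mid S\setminus\{s\}$ for some $s\in S$, then (F3) contradicts minimality. By Lemma 7, $S\cup\{x\}$ is rooted at $x$. The same argument applies to $y$.

In the MAG on $W$, minimality and (C2) give $W=An(\{x,y\})$. By (F2), each test whose support contains $x$ and $y$ is decided by the augmented graph of $W$. In that graph $x$ and $y$ are not joined. Every $s\in S$ is joined to both, because $S\setminus\{s\}$ does not separate them. One of $x,y$ is childless, so any two vertices of $S$ are joined as well. The augmented graph is thus complete except for the pair $xy$. Its only separation is $(x,y\mid S)$. □

**Lemma 9** *Let the table be perfect on $W$, and suppose that $y$ is not free in $W$. Then some independence has support $Y\cup\{y\}$ with $Y\subseteq W\setminus\{y\}$ rooted.*

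*Proof* Take an independence with support $U\subseteq W$ containing $y$, and consider the MAG on $U$. If $y$ is nonadjacent to some $u$, apply Lemma 8 to a minimal set separating them.

Otherwise the independence is $(u,v\mid R)$ with $y\in R$. The path $u,y,v$ is blocked, so $y$ is a noncollider on it, say with $y\to u$. For each $z\in U\setminus\{u,y\}$, the path $z,y,u$ is then m-connecting given any set that omits $y$. By Lemma 7, $U\setminus\{y\}$ is rooted at $u$. □

**Lemma 10** *Let the table be perfect on $Z$, with $|Z|\ge2$ and $Z$ rooted at $u$. Then $Z$ or $Z\setminus\{u\}$ is rooted at a vertex other than $u$.*

*Proof* Work in the MAG on $Z$. If $u$ is childless, all pairs are joined by collider paths, so $Z$ is rooted at every vertex by Lemma 7.

Otherwise let $u\to p$. For $z\notin\{u,p\}$, take a collider path from $z$ to $u$. Stop at $p$ if the path meets $p$, and otherwise append $u\to p$. The result is m-connecting given $Z\setminus\{u,p,z\}$. By Lemma 7, $Z\setminus\{u\}$ is rooted at $p$. □

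The next two propositions analyze Phases 1 and 2.

**Proposition 11** *If the table on $O$ is that of a DAG with $c$ critical tests, then Phase 1 returns a DAG with this table after $O(n^5(c+1))$ tests.*

*Proof* We maintain the following invariant. Some DAG on $O$ with the given table has $U$ as an ancestral set and gives each removed vertex its assigned parents. Let $\mathcal D$ be its subgraph on $U$.

Let $y$ be a sink of $\mathcal D$. Then $B_y=Pa(y)$ and $y$ is free in $B_y\cup\{y\}$, so its exploration is not dropped. Each $Z\subseteq B_y$ rooted at some $p$ gives the critical test $(p,y\mid Z\setminus\{p\})$, with support $Z\cup\{y\}$. This exploration therefore has at most $c$ steps, and the round uses $O(n^4(c+1))$ tests.

Now let $y$ be the feature actually removed. By Lemma 9, $y$ is free in $B_y\cup\{y\}$. This has two consequences.

First, by (C3), every member of $B_y$ is adjacent to $y$.

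Second, any child $v$ of $y$ is adjacent to any other neighbor $u$ of $y$. Suppose not. If $v$ is an ancestor of $u$, then $u$ is also a child of $y$, and we exchange their names. So we may assume that $v$ is not an ancestor of $u$. Then $u\perp v\mid Pa(v)$. The support of this test contains $y$ and lies in $B_y\cup\{y\}$, a contradiction.

Hence directing all edges of $\mathcal D$ at $y$ into $y$ neither destroys nor creates a v-structure. It creates no cycle either. By (F4) the table is unchanged, and $y$ is now a sink of $\mathcal D$ with parents $B_y$. This restores the invariant. There are at most $n$ rounds. □

**Proposition 12** *From a DAG $\mathcal G$ on $O$, one can construct a set $Q(\mathcal G)$ of $O(n^4(c(\mathcal G)+n))$ tests with the following property. For every table $T$ that agrees with $\mathcal G$ on $Q(\mathcal G)$, the graph $F(O)$ is the skeleton of $\mathcal G$. The construction names a witness for each nonadjacent pair.*

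*Proof* Write $T_{\mathcal G}$ for the table of $\mathcal G$. The construction refers only to $T_{\mathcal G}$. Let $c_y$ count the critical tests that have $y$ in their pair, so that $\sum_yc_y=2c(\mathcal G)$.

*Nonadjacent pairs.* Name the pair $u,y$ so that $u$ is not a descendant of $y$. Choose a minimal separating set $S\subseteq Pa(y)$, and put $W=S\cup\{u,y\}$.

In $T_{\mathcal G}$, the only independence inside $W$ whose support contains $y$ is $(u,y\mid S)$. For supports containing $u$, this is Lemma 8. For other supports it holds because $S\subseteq Pa(y)$. Lemma 8 also shows that $S\cup\{u\}$ is rooted at $u$, so (A) holds.

Put into $Q(\mathcal G)$ all tests asked when exploring $S\cup\{u\}$ for $y$ in $T_{\mathcal G}$. Their answers establish both the independence and (A). So $(u,y\mid S)$ is a witness in $T$.

To count the steps, consider a rooted $Z\subseteq S\cup\{u\}$ other than $\{u\}$ and $S\cup\{u\}$. By Lemma 10, $Z$ or $Z\setminus\{u\}$ is rooted at a parent of $y$. Also, $y$ is free in $Z\cup\{y\}$. So $Z\cup\{y\}$ or $(Z\setminus\{u\})\cup\{y\}$ is the support of a critical test counted by $c_y$. There are thus at most $2c_y+2$ steps. Summing over pairs gives $O(n^4(c(\mathcal G)+n))$ tests.

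*Adjacent pairs.* For each ordered adjacent pair $(x,y)$, let $\mathcal C(x,y)$ be the family of sets $Z\not\ni y$ such that, in $T_{\mathcal G}$, $Z$ is rooted at $x$ and $y$ is free in $Z\cup\{y\}$. It contains $\{x\}$. The families have total size at most $2c(\mathcal G)$.

For each $Z\in\mathcal C(x,y)$, put the dependence $(x,y\mid Z\setminus\{x\})$ into $Q(\mathcal G)$. For each extension $Z'=Z\cup\{s\}\notin\mathcal C(x,y)$ with $s\ne y$, add the following tests.

1. If $Z'$ is not rooted at $x$, add an independence that violates (1) for $Z'$.
2. Otherwise $y$ is not free in $Z'\cup\{y\}$. Lemma 9 gives an independence $I$ with support $Y\cup\{y\}$, where $Y\subseteq Z'$ is rooted. Add $I$, together with at most $n^2$ dependences showing that $Y$ is rooted. If $x\to y$ and $x\notin Y$, also add the test $I^+$ obtained by putting $x$ into the conditioning set of $I$. It is an independence by (C2).

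This adds $O(n^3c(\mathcal G))$ tests.

Suppose that $T$ has a witness $(x,y\mid S)$ for an adjacent pair. If it satisfies (A), name $x,y$ as there. Otherwise it satisfies (B), and we name them so that $x\to y$. In both cases there is a chain
$$\{x\}=Z_1\subset Z_2\subset\dots\subset Z_r=S\cup\{x\},\qquad |Z_j|=j,$$
of sets rooted at $x$ in $T$. We have $Z_r\notin\mathcal C(x,y)$, since otherwise $Q(\mathcal G)$ would contain $(x,y\mid S)$ as a dependence.

Let $Z'$ be the first set of the chain outside $\mathcal C(x,y)$. Case 1 cannot apply, because $Z'$ is rooted at $x$ in $T$. So case 2 applies, and in $T$ the set $Y$ is rooted and $I$ is an independence. So is $I^+$, when it is defined. Neither test is $(x,y\mid S)$, because $x$ and $y$ are inseparable in $T_{\mathcal G}$.

If the witness satisfies (A), then $I$ gives a contradiction. If it satisfies (B), then $I$ or $I^+$ has a support containing both $x$ and $y$, again a contradiction. □

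*Proof of Theorem 4* On every table, Stable-SF outputs the skeleton $F(O)$, either by Proposition 12 or by Phase 3. Whether a test is a witness depends only on the table restricted to its support. Thus $F(O)$ does not depend on the schedule, and a witness at one stage is a witness at all later stages. This proves stability and irrevocability.

Suppose that the table is perfect on $O$. Adjacent pairs have no separating set, and hence no witness. Nonadjacent pairs have a witness by Lemma 8. So the skeleton is correct. Given the correct skeleton and valid separating sets, Phase 4 returns the maximally informative PAG (Zhang 2008).

If the table on a stage is that of a DAG, then Proposition 11 shows that Phase 2 succeeds. By Propositions 11 and 12, the stage uses $O(n^5(c+1))$ tests. There are at most $n$ stages. The lower bound is Theorem 3. □

## Appendix B Hardness for Sampled Data

Let $H^*$ be the bidirected graph obtained from $H$ by joining $x$ and $y$ to each other and to every $z_i$. It is a MAG. In it, $u\perp v\mid R$ holds exactly when no path from $u$ to $v$ has its interior in $R$.

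**Lemma 13** *The independences of $\mathcal N(0,\Sigma(H,k))$ are those of $H^*$, together with the tests $(x,y\mid S)$ whose support is a solution. For every other $S$, $|\mathrm{Cov}(x,y\mid S)|\ge2\theta^3$.*

*Proof* Write the principal submatrix on a set $U$ as $I-M$. Its entries satisfy $|M_{uv}|\le\theta$. Hence $\|M\|\le n\theta\le1/16$, so the matrix is positive definite, and $|(M^j)_{uv}|\le n^{j-1}\theta^j$. The test for $u,v$ with support $U$ is an independence exactly when
$$\big((I-M)^{-1}\big)_{uv}=\sum_{j\ge1}(M^j)_{uv}=0.$$

If $U$ omits $x$ or $y$, then $M$ is $\theta$ times the adjacency matrix of $H^*$ on $U$. The sum then vanishes exactly when $u$ and $v$ are disconnected in $U$, as required.

Let $U$ contain $x$ and $y$. Then $H^*$ has no independence with support $U$. For a pair $x,z_i$ or $y,z_i$, the first term is $\theta$, and the others total at most $2n\theta^2<\theta$ in absolute value. For a pair $z_i,z_j$, the first two terms total at least $2\theta^2$, and the others at most $2n^2\theta^3<\theta^2$ in absolute value. These tests are therefore dependences.

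It remains to treat the pair $x,y$. Let $A_S$ be the adjacency matrix of $H$ on $S$. Then
$$\mathrm{Cov}(x,y\mid S)=\theta^2\big(k-|S|-r(S)\big),\qquad r(S)=\sum_{j\ge1}\theta^j\,\mathbf 1^{\top}A_S^j\mathbf 1 .$$
We have $0\le r(S)\le n^2\theta/(1-n\theta)<1/2$. Moreover, $r(S)=0$ if $S$ spans no edge, and $r(S)\ge2\theta$ otherwise. The covariance thus vanishes for solutions and has absolute value at least $2\theta^3$ in all other cases. □

Consequently, the marginal on a set containing no solution is faithful to the corresponding induced subgraph of $H^*$. On a solution, the table differs from that of $H^*$ only at $(x,y\mid S)$. This test is critical for $H^*$, so by Proposition 2 the marginal is faithful to a MAG in which $x,y$ are nonadjacent. Every member of $\mathcal K_n$ is therefore faithful.

*Proof of Theorem 6* Suppose that an algorithm satisfies conditions 1–3. Covariance matrices with no vanishing partial correlation are dense, and they are faithful to a complete DAG. The law of a sample of fixed size is continuous in total variation as a function of the covariance. So condition 3 extends to all positive definite covariances.

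Given $(H,k)$, generate a rounded sample from $\mathcal N(0,\Sigma(H,k))$, up to total variation error $0.01$. This takes polynomial time. Run the algorithm under any schedule, and accept if $x,y$ are nonadjacent in its final output.

If there is no solution, the distribution belongs to $\mathcal K_n$ and $x,y$ are adjacent. We then accept with probability at most $0.11$.

If there is a solution, consider a schedule that presents it first. By conditions 1 and 2, the final output under that schedule lacks the edge $xy$ with probability at least $0.9$. By condition 3, we accept with probability at least $0.79$.

This places INDEPENDENT SET in BPP. That problem is NP-complete (Karp 1972), so $\mathrm{NP}\subseteq\mathrm{BPP}$.

For the positive claims, consider the following rule at each stage. Delete $z_iz_j$ if their sample covariance is below $\theta/2$ in absolute value. Delete $xy$ if their sample covariance given all other current features is below $\theta^3$ in absolute value. Keep all other edges.

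The covariance eigenvalues lie in $[15/16,17/16]$. Polynomially many samples and bits therefore estimate all these quantities within $\theta^3/2$, simultaneously at all stages, with probability at least $0.9$. By Lemma 13, the rule satisfies condition 1. Applied afresh at each stage, it satisfies condition 3. If it keeps its earlier deletions, it satisfies condition 2. It then still satisfies condition 1, because $\mathcal K_n$ is closed under marginalization and true nonadjacencies persist. □
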